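# On the Ability of Convolutional Networks to Tell Left from Right: A Thirteen-Pose Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Convolutional networks with global average pooling are built to ignore translations, yet Perin and Deny (2025) found that they also generalize well across rotations. We ask what happens when the two classes are an image and its mirror image. How many poses must such a network see to tell them apart in every pose?

We answer this for infinitely wide networks of any fixed depth with a smooth activation, on generic smooth greyscale images, as the pixel size $h$ tends to zero. For images with different intensity histograms, one pose per class is enough. For mirror images the answer is *thirteen*. Any thirteen poses of a class give vanishing error on its whole orbit. Almost every set of twelve does not, however many poses of the other class are shown. When one of $N$ equally spaced poses is left out, the error on it tends to $2N$ for $3\le N\le 11$ and to zero for $N\ge14$.

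The threshold arises because handedness first appears at order $h^6$ in a pooled, rotation-averaged feature. In dimension $d$ we show that this order is exactly $3d-2\lfloor d/4\rfloor$. For the one-layer ReLU network of Perin and Deny, under an independence condition, no finite number of poses is enough.

## 1. Introduction

A letter stays the same letter when the page is turned, but need not when it is seen in a mirror. Tests of mental rotation use mirror images as distractors (Shepard and Metzler, 1971), because an object and its reflection share all their simple features. Such pairs separate an observer who handles rotations from one who merely ignores orientation.

Perin and Deny (2025) studied whether networks learn a symmetry from partially observed orbits. They expressed the error on a missing pose as a ratio of inverse kernel eigenvalues. In their experiments this error decreases gradually with the number of poses, and they concluded that success is guaranteed only when the invariance is built in. They left one observation unexplained: a convolutional network with global average pooling (GAP) has very small error on rotated digits.

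*Does a pooled network still generalize across rotations when the two classes are mirror images?* We study this at high resolution, where the Gram matrix separates into scales. Angular frequency $k\ge2$ enters the output at order $h^k$, and handedness enters at order $h^6$. A network that resolves handedness can therefore use all frequencies up to six at no greater order of cost. *The data must pin down a trigonometric polynomial of degree six, and this takes thirteen poses.* Our proofs concern the actual pixel-grid kernel and use no circulant approximation.

**Outline.** Section 2 reviews earlier work, and Section 3 illustrates the effect. Section 4 states the results and extends them to ReLU networks and to other dimensions. Section 5 discusses their scope. The longer proofs are in the appendices.

## 2. Prior Work on Pooled Kernels, Flat Limits, and Chirality

**Kernel theories describe the benefit of symmetries supplied by the designer.** Arora et al. (2019) computed the kernels of pooled convolutional networks. Mei et al. (2021) quantified the gain from built-in invariance, and Bietti and Mairal (2019) proved stability to small deformations. Misof et al. (2024) related training on complete orbits to equivariant architectures, and Tahmasebi et al. (2026) analysed augmentation by Fourier methods. Perin and Deny (2025) treated incomplete orbits, taking the kernel's spectrum as given. *Here we determine the orders of that spectrum for a pooled network and a symmetry it was not designed for.*

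**Kernel interpolation simplifies when the kernel becomes flat.** Smooth radial kernels then give polynomial interpolants (Driscoll and Fornberg, 2002). Their eigenvalues separate by polynomial degree, whereas rough kernels are governed by a distance matrix (Barthelmé and Usevich, 2021). Our Lemma 15 adapts this graded argument, and our contrast between smooth and ReLU activations parallels theirs. We also use the steerability of derivatives (Freeman and Adelson, 1991). *In our setting the images stay far apart, and the grading comes from integration by parts.*

**Handedness is known to be hard to detect.** Farzmahdi et al. (2024) traced mirror-symmetric tuning in trained networks to reflection-equivariant features followed by pooling. In physics, chirality is measured by pseudoscalars built from several tensors (Harris et al., 1999). Pisanty et al. (2026) give one made from the second, third and fourth derivatives of a density in three dimensions. Henning et al. (2017) count local operators modulo integration by parts and equations of motion. Particular values of our formula $3d-2\lfloor d/4\rfloor$ may therefore be familiar. *To our knowledge, the general formula and the pose thresholds are new.*

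## 3. Illustration of the Mirror Problem

Take $N$ equally spaced rotations of each of two images, labelled $+1$ and $-1$. Remove one point $z_0$, with label $y_0$, and fit a predictor $F_h$ to the rest. Its error is $\varepsilon=1-y_0F_h(z_0)$, and the point is misclassified when $\varepsilon>1$. Theorems 8 and 10 give the following values.

| $N$ | Different histograms | Mirror images |
|---|---|---|
| 4 | $O(h^2)$ | $8+O(h)$ |
| 8 | $O(h^4)$ | $16+O(h)$ |
| 11 | $O(h^5)$ | $22+O(h)$ |
| 14 | $O(h^7)$ | $O(h)$ |
| 16 | $O(h^8)$ | $O(h^2)$ |

Informally, for $N=8$ the network can fit the fifteen training points without resolving handedness. Its outputs then have the same sum on both orbits, so a missing point of label $+1$ receives the prediction $-15$.

## 4. A High-Resolution Theory of Pooled Networks

### 4.1 General Definitions

**Definition 1 (Images).** An image is a $C^\infty$ function $f:\mathbb R^2\to\mathbb R$ supported in the disc $|p|\le1/4$. We also regard it as a function on the unit torus. Its rotation by $\theta$ is $R_\theta f$, and its mirror image is $f^*(p_1,p_2)=f(p_1,-p_2)$. The network receives its samples on the grid of spacing $h$, where $1/h$ is an integer.

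**Definition 2 (Pooled network).** The network has $L\ge1$ convolutional layers with $3\times3$ filters, stride one and circular padding, followed by GAP and a linear readout. Its output has the form
$$P_hu(f)=h^2\sum_{p}u\big(x_p(f)\big),\qquad x_p(f)=\big(f(p+h\xi)\big)_{\xi\in\Omega},\tag{1}$$
where $p$ runs over the grid, $\Omega=\{-L,\dots,L\}^2$, and $u$ is a function of one patch.

We call the network *smooth* if its activation is a non-polynomial $C^\infty$ function with polynomially bounded derivatives, and its weights and biases are initialized as centred Gaussians of positive variance. Examples of such activations are tanh, erf, GELU and softplus.

With infinitely many channels, both the neural tangent kernel (NTK) and the Gaussian process kernel have the form
$$K_h(f,g)=h^4\sum_{p,q}k\big(x_p(f),x_q(g)\big),$$
with $k$ independent of $h$. Our results on smooth networks hold for either kernel. Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$, with norm $\|\cdot\|$.

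**Definition 3 (Learning problem).** Two images $f_A,f_B$ have labels $y_A=1$ and $y_B=-1$. Class $c$ is shown at a finite nonempty set $S_c$ of angles, or *poses*. Ridgeless kernel regression returns $F_h=P_hu_h$, where $u_h\in\mathcal H$ has least norm among the functions fitting the labels. We write $F_h(c,\theta)$ for the output on $R_\theta f_c$ and $\overline{F_h}(c)$ for its mean over all $\theta$. The error on class $c$ is
$$E_c(h)=\sup_\theta|F_h(c,\theta)-y_c|.$$

All limits are taken as $h\to0$ with the images, poses and architecture fixed. Constants may depend on these.

To exclude degenerate images, put $\partial=(\partial_1-i\partial_2)/2$. For $a\in\{0,1\}$ define
$$I_{k,a}(f)=\int f^a(\partial f)^k\quad(k\ge2),\qquad I_{1,a}(f)=\int f^a(\partial f)^2\,\bar\partial f,$$
and let
$$\chi(f)=\int\Delta f\,\big(\partial_1f\,\partial_2|\nabla f|^2-\partial_2f\,\partial_1|\nabla f|^2\big).$$
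Rotation by $\theta$ multiplies $I_{k,a}$ by $e^{-ik\theta}$ and preserves $\chi$. Reflection conjugates $I_{k,a}$ and changes the sign of $\chi$.

**Definition 4 (Ordinary and mirror pairs).** A pair $(f_A,f_B)$ is *nondegenerate* if the $2\times2$ matrix $(I_{k,a}(f_c))_{c,a}$ is invertible for every $k\ge1$. A nondegenerate pair is:

- *ordinary* if $\int f_A^s\ne\int f_B^s$ for some integer $s\ge1$, that is, if the intensity histograms differ;
- a *mirror pair* if $f_B=f_A^*$ and $\chi(f_A)\neq0$.

**Lemma 5.** *Ordinary pairs are residual among all pairs of images. The images $f$ for which $(f,f^*)$ is a mirror pair are residual among all images.*

The proof is in Appendix B. For both kinds of pair, the Gram matrix of a smooth network is invertible for small $h$ (Lemma 15).

### 4.2 Handedness Is a Sixth-Order Effect

A *local functional of order $j$* is a finite sum of integrals
$$\int G(f)\prod_i\partial^{\alpha_i}f,\qquad|\alpha_i|\ge1,\quad\sum_i|\alpha_i|=j,$$
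with $G$ smooth and $\alpha_i$ multi-indices. The coefficient of $h^j$ in (1) is such a functional (Lemma 13).

**Lemma 6.** *Local functionals of order one vanish. A local functional of order at most five has the same mean over the rotations of $f$ as over the rotations of $f^*$.*

*Proof.* Order zero is clear. For higher orders, suppose a term contains a first derivative. With $\tilde G'=G$,
$$\int G(f)\,\partial_if\;Q=-\int\tilde G(f)\,\partial_iQ.\tag{2}$$
Each term on the right has fewer first-derivative factors. Repeating this, we may assume that all $|\alpha_i|\ge2$. In order one, nothing is left.

Write the derivatives in terms of $\partial$ and $\bar\partial$. Averaging over rotations keeps only the monomials with equally many of each. Up to order five these are
$$\partial\bar\partial f,\qquad\partial^2\bar\partial^2f,\qquad(\partial\bar\partial f)^2,\qquad\partial^2f\,\bar\partial^2f.$$
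Reflection exchanges $\partial$ and $\bar\partial$, so it fixes all four. ∎

**Proposition 7.** *Let $f$ be an image, and let $\mathcal B$ be a closed cube containing all patches of its rotations and reflections. For every smooth $u$, the means of $P_hu$ over the rotations of $f$ and of $f^*$ differ by at most $Ch^6\|u\|_{C^8(\mathcal B)}$. If $\chi(f)\ne0$, the exponent six is attained.*

This is proved in Appendix C. It applies to finite networks with arbitrary fixed weights as well as to kernels.

### 4.3 The Number of Poses

In this section the network is smooth. The proofs are in Appendix D.

**Theorem 8 (One pose for ordinary pairs).** *For an ordinary pair, if class $c$ is shown in $n\ge1$ poses, then $E_c(h)=O(h^{\max(2,\lceil n/2\rceil)})$.*

Thus locality and translation invariance together guarantee generalization to all rotations. For mirror images there is a threshold.

**Theorem 9 (Thirteen poses for mirror pairs).** *Consider a mirror pair. Fix $S_B$, and let $n=|S_A|$.*

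*(a) If $n\ge13$, then $E_A(h)=O(h^{\lceil n/2\rceil-6})$ for every $S_A$. The same holds with the classes exchanged.*

*(b) If $n\le12$, then for almost every $S_A$ the error $\max(E_A,E_B)$ does not tend to zero. In particular, if $|S_B|\ge13$, then $E_A$ does not tend to zero.*

*(c) If $n\le10$ and $|S_B|\ge11$, then $\overline{F_h}(A)=-1+O(h)$ for almost every $S_A$.*

The poses in (a) may all lie in a short arc, so the network extrapolates far from its training data. In (c), the partially seen class receives on average the label of its mirror image.

**Theorem 10 (One missing pose).** *For a mirror pair, the error of Section 3 satisfies*
$$\varepsilon=2N+O(h)\quad\text{if }3\le N\le11,\qquad\varepsilon=O(h^{\lfloor N/2\rfloor-6})\quad\text{if }N\ge14.$$

**Spectral interpretation.** The spectral error of Perin and Deny divides the inverse eigenvalue of the label direction by the mean of all $2N$ inverse eigenvalues. Its supremum is $2N$. For $N\ge6$, Lemma 15 gives the label direction the scale $h^{12}$, and the weakest rotational mode the scale $h^{2\lfloor N/2\rfloor}$. The ratio moves from one extreme to the other as these scales cross. They tie at $N=12$ and $N=13$, where we do not determine the error.

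### 4.4 Extension to ReLU Networks

The pooled network of Perin and Deny has one ReLU layer and no biases. For a nonzero image $f\ge0$, define its *gradient law* $\mu_f$ as the image of the measure $f(p)\,dp$ under the map $\nabla\log f$.

**Theorem 11.** *Take the NTK of this network, with $f_A=f\ge0$ and $f_B=f^*$. Let $S_A,S_B$ be any finite pose sets for which the gradient laws of the training images are linearly independent. Then*
$$\overline{F_h}(A)-\overline{F_h}(B)=O(h).$$
*Consequently, the mean squared error over all poses of both classes is at least $1-O(h)$.*

In the limit, this network does no better than predicting zero. Appendix E gives the proof, and exhibits images that satisfy the hypothesis for all finite pose sets at once.

### 4.5 Extension to Any Dimension

Call a local functional on $C_c^\infty(\mathbb R^d)$ *chiral* if $I(f\circ Q)=\det(Q)\,I(f)$ for all $Q\in O(d)$. For any local functional, the difference between its rotation averages on $f$ and on $f^*$ is chiral.

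**Theorem 12.** *The least order of a nonzero chiral local functional in dimension $d$ is $3d-2\lfloor d/4\rfloor$.*

The order is three for time reversal of a signal, six for images, and nine for volumes. In dimension four it is only ten. The proof is in Appendix F.

## 5. Discussion

**A pooled network can generalize a symmetry that was not built into it.** Theorem 8 supports the suggestion of Perin and Deny that GAP succeeds through local similarities between rotated images. Theorems 9 and 10 show that the dependence on the number of poses need not be gradual or monotone. We do not claim to reproduce their numerical values. Their digits are coarse and their activation is ReLU, and we ran no experiments.

**How much depends on the kernel regime?** Except for Theorem 9(b), the proofs in Section 4.3 use only properties (P1) and (P2) of Appendix A, and near-minimality of the norm. They apply to any interpolant within a constant factor of the least norm, in any space with those properties. An example is the variation norm of a one-layer tanh network whose filters and biases range over a ball. Filters that grow with the resolution are not covered.

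**Success on mirror pairs is delicate.** With a ridge penalty $\lambda\|u\|^2$, the fitted function has norm $O(\lambda^{-1/2})$. By Proposition 7, any ridge $\lambda\gg h^{12}$ erases the mean difference between the classes.

**Other settings may have other thresholds.** With three colour channels, $\int f^{(3)}(\partial_1f^{(1)}\partial_2f^{(2)}-\partial_2f^{(1)}\partial_1f^{(2)})$ is already chiral at order two. Sharp edges and nonlinear layers after the pooling also fall outside our analysis. The exact number of poses needed for volumes remains open.

## Appendix A. The Patch Kernel

For a smooth network, every $r$ and every closed cube $\mathcal B\subset\mathbb R^\Omega$, we prove two properties.

- **(P1)** $\mathcal H$ embeds continuously in $C^r(\mathcal B)$.
- **(P2)** Its closure in $C^r(\mathcal B)$ contains all polynomials in the nine central pixels.

We recall the kernel recursion of Arora et al. (2019), with biases included. Let $\phi$ be the activation, let $\beta,\gamma>0$ be the variances, and let $\tau_\xi$ shift a patch by $\xi$. Put
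$$(\mathcal AC)(x,x')=\gamma\sum_{|\xi|_\infty\le1}C(\tau_\xi x,\tau_\xi x'),\qquad\Sigma^1=\Theta^1=\beta+\gamma\sum_{|\xi|_\infty\le1}x_\xi x'_\xi.$$
For a centred Gaussian process $Z$ with covariance $\Sigma^l$, let $C^l(x,x')=\mathbb E\,\phi(Z(x))\phi(Z(x'))$. Define $\dot C^l$ likewise with $\phi'$. Then
$$\Sigma^{l+1}=\beta+\mathcal AC^l,\qquad\Theta^{l+1}=\Sigma^{l+1}+\mathcal A(\dot C^l\Theta^l).$$
Up to a positive factor and a nonnegative additive constant, $k$ is $C^L$ for the Gaussian process and $C^L+\dot C^L\Theta^L$ for the NTK.

*Proof of (P1).* If $\Sigma^l$ is smooth, then $Z$ has smooth paths whose $C^r(\mathcal B)$ norms have all moments. Differentiating under the expectation shows that $C^l$ and $\dot C^l$ are smooth. By induction $k$ is smooth. The space of a smooth kernel embeds continuously in $C^r$ on compact sets (Steinwart and Christmann, 2008, Corollary 4.36). ∎

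*Proof of (P2).* Write $\overline{\mathcal H}_C$ for the closure in $C^r(\mathcal B)$ of the space of a kernel $C$. The support of the law of $Z$ is $\overline{\mathcal H}_{\Sigma^l}$ (Bogachev, 1998, Theorem 3.6.1).

If a continuous functional $\Lambda$ annihilates $\overline{\mathcal H}_{C^l}$, then $\mathbb E(\Lambda\phi(Z))^2=(\Lambda\otimes\Lambda)C^l=0$. By continuity, $\Lambda\phi(g)=0$ for every $g$ in that support. By Hahn–Banach, $\phi(g)\in\overline{\mathcal H}_{C^l}$ for every $g\in\overline{\mathcal H}_{\Sigma^l}$.

Suppose $\overline{\mathcal H}_{\Sigma^l}$ contains the affine functions $w\cdot x+b$ of the central pixels, as it does for $l=1$. Differentiating $\phi(w\cdot x+b)$ in $w$ at $w=0$ puts $x^\alpha\phi^{(|\alpha|)}(b)$ in $\overline{\mathcal H}_{C^l}$, as in Pinkus (1999). Since $\phi$ is not a polynomial, this gives every monomial.

Finally, $\Sigma^{l+1}-\gamma C^l$ is positive semidefinite, so $\overline{\mathcal H}_{\Sigma^{l+1}}\supset\overline{\mathcal H}_{C^l}$ and the induction continues. For the same reason, $\overline{\mathcal H}_k\supset\overline{\mathcal H}_{C^L}$. ∎

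## Appendix B. Genericity

We prove Lemma 5. Each condition in Definition 4 asks that a continuous polynomial on a Fréchet space be nonzero. This holds on a dense open set as soon as it holds somewhere. The histogram condition clearly holds somewhere. It therefore suffices to find, for each $k$, an image with $\operatorname{Im}(I_{k,1}\overline{I_{k,0}})\neq0$, and also an image with $\chi\ne0$. Dilations multiply these quantities by positive factors, so the size of the support does not matter.

Let $\kappa=k$ for $k\ge2$, and $\kappa=3$ for $k=1$. Take $g(p)=g_1(p_1)g_2(p_2)$, where $g_2\ge0$ is a bump. Let $g_1$ rise from $0$ to $1$ along a fixed monotone profile compressed to width $\eta$, and then fall along a fixed profile. As $\eta\to0$,
$$I_{k,a}(g)=\eta^{1-\kappa}(c_a+o(1)),\qquad c_a>0.$$
Fix $\eta$ so that both integrals are nonzero. Let $f$ be $g$ plus twice a disjoint translate of $R_\theta g$. Then
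$$\frac{I_{k,1}(f)}{I_{k,0}(f)}=\frac{I_{k,1}(g)}{I_{k,0}(g)}\cdot\frac{1+2^{\kappa+1}e^{-ik\theta}}{1+2^{\kappa}e^{-ik\theta}}.$$
As $\theta$ varies this traces a circle, so it is not always real.

For $\chi$, take $f=w(p)\big(\cos(s\,a\cdot p)+\cos(s\,b\cdot p)\big)$, with $w$ a bump and $a,b\in\mathbb R^2$ linearly independent. As $s\to\infty$, averaging the leading term over the two phases gives
$$s^{-6}\chi(f)\to\tfrac12\det(a,b)\,(a\cdot b)\,(|b|^2-|a|^2)\int w^4.$$
This is nonzero for $a=(1,0)$ and $b=(1,1)$. ∎

## Appendix C. The High-Resolution Expansion

Put $m=0$ for an ordinary pair and $m=6$ for a pair $(f,f^*)$. Let $\mathcal T_j$ be the real trigonometric polynomials of degree at most $j$. Let $W_j$ consist of the pairs $(t_A,t_B)\in\mathcal T_j^2$ that have

- no component of frequency one if $j<3$, and
- equal means if $j<m$.

Set $W_{-1}=0$. The label function $y=(1,-1)$ lies in $W_m$. We view $P_hu$ as a function of $(c,\theta)$, and fix a cube $\mathcal B$ containing all patches.

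**Lemma 13 (Expansion).** *For $J\ge0$ and smooth $u$, uniformly in $(c,\theta)$,*
$$P_hu=\sum_{j=0}^Jh^jP^{(j)}u+O\big(h^{J+1}\|u\|_{C^{J+3}(\mathcal B)}\big).$$
*Here $P^{(j)}u\in W_j$ is given by a local functional of order $j$. It is linear in $u$ and continuous for the $C^j(\mathcal B)$ norm.*

*Proof.* Let $r=J+3$. The periodic function $p\mapsto u(x_p(R_\theta f_c))$ has $C^r$ norm at most $C\|u\|_{C^r}$, uniformly in $h$ and $\theta$. Its grid average differs from its integral by the sum of its Fourier coefficients over $h^{-1}\mathbb Z^2\setminus\{0\}$. This sum is $O(h^r\|u\|_{C^r})$.

Now apply Taylor's theorem in $h$ under the integral. By the chain rule, the coefficient of $h^j$ is a local functional of order $j$. Its functions $G(s)$ are multiples of derivatives of $u$, of order at most $j$, at the constant patch $(s,\dots,s)$.

Under rotation, a term with $a$ symbols $\partial$ and $j-a$ symbols $\bar\partial$ is multiplied by $e^{i(j-2a)\theta}$. So the frequencies are at most $j$ and have the parity of $j$. Lemma 6 gives the remaining restrictions. ∎

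Replace each first or second derivative $\partial^\alpha f$ by its unscaled centred difference on the $3\times3$ patch, which equals $h^{|\alpha|}\partial^\alpha f+O(h^{|\alpha|+2})$. The integrand of $I_{k,a}$ or $\chi$ then becomes a polynomial $u$ in the central pixels. If $I$ is that functional and $j$ is its order, then
$$P_hu=h^jI+O(h^{j+1}).\tag{3}$$

*Proof of Proposition 7.* The bound is Lemma 13 with $J=5$. Equation (3) with $I=\chi$ gives a difference of $2\chi(f)h^6+O(h^7)$. ∎

For the rest of this appendix and in Appendix D, the pair is an ordinary pair or a mirror pair.

**Lemma 14 (Every allowed term occurs).** *For each $t\in W_j$ there are $u\in\mathcal H$ and $t'\in W_{j-1}$ with $P_hu=h^j(t+t')+O(h^{j+1})$.*

*Proof.* We first find a polynomial $u$. By linearity, it suffices to treat the components that are new in $W_j$.

Equal constants come from $u=1$. For an ordinary pair, unequal constants come from a power of the central pixel. For a mirror pair, $y$ comes from $\chi$ by (3).

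Frequency $k$ is new at $j=k$ if $k\ge2$, and at $j=3$ if $k=1$. These are the orders of $I_{k,a}$. On class $c$, the functional $\operatorname{Re}(b_0I_{k,0}+b_1I_{k,1})$ takes the value
$$\operatorname{Re}\big[(b_0I_{k,0}(f_c)+b_1I_{k,1}(f_c))\,e^{-ik\theta}\big].$$
By nondegeneracy, the two complex amplitudes can be prescribed freely through $b_0,b_1\in\mathbb C$. Apply (3).

It remains to replace the polynomial by an element of $\mathcal H$. The map $u\mapsto(P^{(0)}u,\dots,P^{(j)}u)$ is continuous for the $C^j(\mathcal B)$ norm and has finite-dimensional range. The image of $\mathcal H$ is therefore closed, and by (P2) it contains the image of the polynomial. Lemma 13 concludes. ∎

Let $X$ be a finite set of points $(c,\theta)$, and let $V_j\subset\mathbb R^X$ be the restriction of $W_j$. For large $j$ we have $V_j=\mathbb R^X$. Let $\Pi_j$ be the orthogonal projection onto $V_j\cap V_{j-1}^\perp$.

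**Lemma 15 (Cost of a set of outputs).** *For small $h$, uniformly in $v\in\mathbb R^X$,*
$$\min\{\|u\|:P_hu=v\text{ on }X\}\asymp\sum_jh^{-j}|\Pi_jv|.$$
*In particular, every $v\in V_j$ is attained with norm $O(h^{-j}|v|)$.*

*Proof.* Lemma 13 and (P1) give
$$|\Pi_jP_hu|\le Ch^j\|u\|,\tag{4}$$
which is the lower bound.

For the upper bound, choose an orthonormal basis $(e_a)$ of $\mathbb R^X$, with $e_a$ in the range of $\Pi_{j_a}$. By Lemma 14 there are $u_a\in\mathcal H$, independent of $h$, such that on $X$
$$P_hu_a=h^{j_a}(e_a+e_a')+O(h^{j_a+1}),\qquad e_a'\in V_{j_a-1}.$$
Consider the matrix $M_{ba}=h^{-j_b}\langle e_b,P_hu_a\rangle$. Its entries are $O(h)$ if $j_b<j_a$, and $\delta_{ab}+O(h)$ if $j_b=j_a$. If $j_b>j_a$ they are $O(1)$, by (4).

So $M$ is within $O(h)$ of a bounded triangular matrix with unit diagonal, and $M^{-1}$ is bounded. Solve $Ms=(h^{-j_b}\langle e_b,v\rangle)_b$ and take $u=\sum_as_au_a$. ∎

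## Appendix D. Proofs of the Pose Thresholds

### D.1 Theorems 8 and 9(a)

Suppose that $\|u_h\|=O(h^{-j})$ and that class $c$ has at least $2J+1$ poses. By Lemma 13,
$$F_h(c,\cdot)=t_h+O(h^{J+1-j}),\qquad t_h\in\mathcal T_J.$$
Hence $t_h-y_c=O(h^{J+1-j})$ on $S_c$. Evaluation on $S_c$ is injective on $\mathcal T_J$, so the same bound holds on the whole circle:
$$E_c(h)=O(h^{J+1-j}).\tag{5}$$

Since $y\in W_m$, Lemma 15 allows $j=m$. Take $J=\lceil n/2\rceil-1$. For an ordinary pair with $n\le2$ we may instead take $J=1$, because $W_1$ contains only constants. ∎

### D.2 Theorem 9(b) and (c)

We use the following fact.

**(F)** *Let $\ell$ be a nonzero linear functional on $\mathcal T_J$, and let $n\le2J$. For almost every set $S$ of $n$ angles, some $t\in\mathcal T_J$ vanishes on $S$ and has $\ell(t)\neq0$.*

To see this, note that $\mathcal T_J$ is the space of forms of degree $2J$ in $\cos(\theta/2)$ and $\sin(\theta/2)$. It is spanned by the products $\prod_{i=1}^{2J}\sin\frac{\theta-\theta_i}2$. Applying $\ell$ to this product gives a nonzero analytic function of $(\theta_i)$. Fix its last $2J-n$ variables so that it remains nonzero. Its zeros in the other $n$ variables then form a null set.

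*Proof of (c).* By (F), for almost every $S_A$ some $t\in\mathcal T_5$ vanishes on $S_A$ and has mean one. The pair $(1-2t,-1)$ lies in $W_5$ and fits the labels. So $\|u_h\|=O(h^{-5})$ by Lemma 15. Equation (5) with $J=5$ gives $E_B=O(h)$. Proposition 7 gives $\overline{F_h}(A)-\overline{F_h}(B)=O(h)$. ∎

*Proof of (b).* Call a set of at most twelve poses of class $A$ *good* if training on it and on $S_B$ gives $\max(E_A,E_B)\to0$. If no set is good, we are done. Otherwise fix a good set $S$. We build from it a nonzero functional on $\mathcal T_6$ that annihilates every polynomial vanishing on any good set.

*Step 1: the functional.* Let $u_h$ be the interpolant for $S$. By the representer theorem, there are coefficients $\alpha_z$ on its training points such that
$$\langle u_h,v\rangle=\sum_z\alpha_z\,P_hv(z)\qquad\text{for all }v\in\mathcal H.$$
For $t\in\mathcal T_6$, define $\ell_h(t)=h^{12}\sum_{\theta\in S}\alpha_{(A,\theta)}\,t(\theta)$.

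Let $S'$ be any good set, possibly $S$ itself. Since $(t,0)\in W_6$, Lemma 15 gives $v_h(t)\in\mathcal H$, of norm $O(h^{-6}\|t\|_\infty)$, whose output is $t$ on the poses $S\cup S'$ of class $A$ and zero on the poses $S_B$ of class $B$. Then
$$\ell_h(t)=h^{12}\langle u_h,v_h(t)\rangle.\tag{6}$$
As $\|u_h\|=O(h^{-6})$, the functionals $\ell_h$ are bounded. Fix a subsequence along which $\ell_h\to\ell$. This choice does not involve $S'$.

*Step 2: $\ell\neq0$.* Since $S$ is good, Proposition 7 gives $\|u_h\|\ge c_0h^{-6}$ for some $c_0>0$. The output that equals $1$ on both classes is attained with bounded norm, so $\sum_z\alpha_z=O(h^{-6})$. Also $\sum_z\alpha_zy_z=\|u_h\|^2$. Therefore
$$\ell_h(1)=\tfrac12h^{12}\Big(\|u_h\|^2+\sum_z\alpha_z\Big)\ge\tfrac12c_0^2-o(1).$$

*Step 3: good sets have nearly the same interpolant.* Let $u_h'$ be the interpolant for $S'$. Since $S$ is good, there are $t_h\in\mathcal T_6$, tending to zero, with $t_h=1-P_hu_h(A,\cdot)$ on $S'$. Then $u_h+v_h(t_h)$ fits the data of $u_h'$, and $\|v_h(t_h)\|=o(h^{-6})$. Hence $\|u_h'\|\le\|u_h\|+o(h^{-6})$. By symmetry, $\|u_h\|\le\|u_h'\|+o(h^{-6})$.

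The least-norm interpolant $u_h'$ is orthogonal to every function with zero output on its training set. Thus
$$\|u_h+v_h(t_h)-u_h'\|^2=\|u_h+v_h(t_h)\|^2-\|u_h'\|^2=o(h^{-12}),$$
and so $\|u_h-u_h'\|=o(h^{-6})$.

*Step 4: conclusion.* If $t\in\mathcal T_6$ vanishes on $S'$, then $\langle u_h',v_h(t)\rangle=0$. By (6),
$$\ell_h(t)=h^{12}\langle u_h-u_h',v_h(t)\rangle\to0.$$
So $\ell(t)=0$. By (F), the good sets of each size form a null set. ∎

### D.3 Theorem 10

For $N\ge14$, apply Theorem 9(a) with $n=N-1$.

Let $3\le N\le11$. Let $X$ be all $2N$ points, and put $j=\min(N,6)$. We claim that $V_{j-1}=y^\perp$.

Elements of $W_{j-1}$ have degree below $N$ and equal means. Their sums over the two classes therefore agree, which gives $V_{j-1}\subset y^\perp$. Conversely, the nonzero frequencies available in $W_{j-1}$ are $\pm2$ when $N=3$, and $\pm1,\dots,\pm(j-1)$ otherwise. Since $N\le11$, they cover every nonzero residue modulo $N$. So $V_{j-1}$ contains the constants and every vector that sums to zero on each class. This proves the claim.

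The vector $y-2Ny_0e_{z_0}$ lies in $y^\perp$ and agrees with the labels on the training set. Lemma 15 gives $\|u_h\|=O(h^{1-j})$. Since $y\perp V_{j-1}$, inequality (4) gives
$$\langle y,F_h\rangle=O(h^j\|u_h\|)=O(h).$$
The left side equals $2N-1+y_0F_h(z_0)=2N-\varepsilon$. ∎

## Appendix E. The ReLU Network

We prove Theorem 11. Let $\vartheta$ be the angle between patches $x,x'\in\mathbb R^9$, and write $|x\wedge x'|=|x||x'|\sin\vartheta$. Up to a positive factor, the patch NTK is $|x||x'|\big(\sin\vartheta+2(\pi-\vartheta)\cos\vartheta\big)/2\pi$. Equivalently,
$$k(x,x')=x\cdot x'-\frac{|x\wedge x'|}{2\pi}+\frac{|x||x'|}{\pi}(\sin\vartheta-\vartheta\cos\vartheta).\tag{7}$$

**Expansion of the kernel.** Let $g,g'$ be rotations of $f$ or $f^*$. Put $x=x_p(g)$, $x'=x_q(g')$, $s=g(p)g'(q)$ and
$$w=g(p)\nabla g'(q)-g'(q)\nabla g(p).$$
The vectors $(1)_\xi$ and $(\xi\cdot w)_\xi$ are orthogonal, with norms $3$ and $\sqrt6|w|$. Taylor expansion therefore gives
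$$|x\wedge x'|=3\sqrt6\,h|w|+O(h^2).$$

A nonnegative image satisfies $|\nabla g|^2\le Cg$, so $|w|\le C\sqrt s$. Moreover $\vartheta\le\pi/2$ and $|x||x'|\ge s$. The last term of (7) is thus nonnegative and at most
$$C\min\big(|x\wedge x'|,\;|x\wedge x'|^3/s^2\big).$$
This is $O(h^2)$, by the first bound when $s\le h^2$ and by the second otherwise.

Summing over $p,q$, and using that $|w|$ is Lipschitz, we obtain uniformly in the poses
$$K_h(g,g')=9\Big(\int f\Big)^2-\frac{3\sqrt6}{2\pi}\,h\,D(g,g')+O(h^2),\tag{8}$$
where
$$D(g,g')=\iint|w|\,dp\,dq=\iint|v-v'|\,d\mu_g(v)\,d\mu_{g'}(v').$$

**Size of the coefficients.** A nonzero signed measure $\nu$ of mass zero and finite first moment satisfies $\iint|v-v'|\,d\nu\,d\nu<0$ (Székely and Rizzo, 2013). The gradient laws have equal masses and are independent. So on the training set, $-D$ is positive definite on vectors with zero sum.

Write a vector as $a=a_0+b\mathbf 1$ with $a_0\perp\mathbf 1$. By (8), for small $h$,
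$$a^\top K_ha\ge c_1b^2+c_1h|a_0|^2-Ch|b||a_0|-Ch^2|a|^2\ge c_2h|a|^2.$$
The regression coefficients $K_h^{-1}y$ are therefore $O(1/h)$.

**Conclusion.** The mean of $|R_\theta v-v'|$ over $\theta$ depends on $v$ only through $|v|$. Hence $D(R_\theta f,g')$ and $D(R_\theta f^*,g')$ have the same mean. By (8), each training point contributes $O(1/h)\cdot O(h^2)$ to $\overline{F_h}(A)-\overline{F_h}(B)$. The mean of $yF_h$ is thus $O(h)$, and Jensen's inequality gives the bound on the squared error. ∎

**The independence hypothesis.** Suppose $\mu_f$ has exactly one atom on each of two circles centred at the origin, at angles $\varphi_1,\varphi_2$ with $(\varphi_1-\varphi_2)/\pi$ irrational. A finite relation $\sum_\theta(a_\theta\mu_{R_\theta f}+b_\theta\mu_{R_\theta f^*})=0$ forces
$$a_\theta=-b_{\theta+2\varphi_1}=-b_{\theta+2\varphi_2}.$$
Then $b$ is finitely supported and invariant under an irrational rotation, so $a=b=0$.

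Such atoms can be created by adding two arbitrarily faint, disjoint bumps on the background of an image. Take each proportional to $e^{v_i\cdot p}\psi(p-p_i)$, where $\psi$ is a radial plateau function whose logarithm is strictly concave off the plateau. Each bump adds the single atom $v_i$, which can be chosen freely.

## Appendix F. The Order of Chirality in Any Dimension

We prove Theorem 12.

**Lower bound.** By (2), a chiral functional of order $j$ can be written as $\int P(f,\nabla^2f,\nabla^3f,\dots)$, with no first derivatives. Average $P$ over $O(d)$ against the determinant. This leaves the functional unchanged. For each value of $f$, it makes $P$ a pseudoscalar polynomial in symmetric tensors of rank at least two.

By the first fundamental theorem of invariant theory (Weyl, 1939), such a polynomial is a linear combination of complete contractions using one Levi-Civita symbol and Kronecker deltas. Draw a contraction as a graph. It has a vertex for each tensor, an edge for each delta, and $d$ legs for the indices of the Levi-Civita symbol. Loops are allowed. If the contraction is nonzero, no vertex has two legs, because the tensors are symmetric.

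Consider a connected component with $s$ legs, $V$ vertices and $E$ edges. It contributes $s+2E$ to the order, and $E\ge V-1\ge s-1$. Its contribution is at least $3s$ unless it is a tree with one leg at every vertex. Such a tree contributes $3s-2$.

A tree of this kind cannot have $s=1$, since every tensor has rank at least two. For $s=2$ it is $f_{ia}f_{ja}$, and for $s=3$ it is $f_{ia}f_{jab}f_{kb}$, where subscripts denote derivatives. Each is symmetric in two legs, so the contraction vanishes. Every such tree therefore has at least four legs, and there are at most $\lfloor d/4\rfloor$ of them. Hence $j\ge3d-2\lfloor d/4\rfloor$.

**Construction.** Define forms $\omega_1,\omega_2,\omega_4$, of degrees $1,2,4$, by antisymmetrizing the free indices of
$$f_{iaa},\qquad f_{ia}f_{jabb},\qquad f_{ia}f_{jab}f_{kbc}f_{lc}.$$
Their orders are $3$, $6$ and $10$. Put $\omega_0=1$ and $\omega_3=\omega_1\wedge\omega_2$. For $d=4q+r$ with $0\le r\le3$, let $P$ be the coefficient of the top form $\omega_4^{\wedge q}\wedge\omega_r$. It is a pseudoscalar of order $10q+3r=3d-2q$.

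We check that $P$ is a nonzero polynomial. In dimension $r\le3$, the form $\omega_1$ is an arbitrary covector. Independently, $\omega_2$ is a multiple of the commutator of two arbitrary symmetric matrices. So $\omega_r$ can be nonzero.

In dimension four, take the Hessian $\operatorname{diag}(\lambda_1,\dots,\lambda_4)$. Let $f_{112}=f_{134}=1$, with the other third derivatives zero apart from permutations. Then
$$\epsilon_{ijkl}\,f_{ia}f_{jab}f_{kbc}f_{lc}=2(\lambda_1-\lambda_2)(\lambda_4-\lambda_3).$$
For general $d$, take direct sums of these tensors on $(\mathbb R^4)^q\oplus\mathbb R^r$. The forms $\omega_1,\omega_2,\omega_4$ add over the blocks. Hence $P$ is $q!$ times the product of the block values, and is nonzero.

Being a nonzero polynomial, $P$ is nonzero at some choice of tensors with negative definite Hessian. Choose $f\in C_c^\infty(\mathbb R^d)$ with these derivatives at a unique, positive global maximum. Choose a smooth $G\ge0$ that is positive at $\max f$ and supported sufficiently close to it. Then $P$ has constant nonzero sign wherever $G(f)\neq0$. So $\int G(f)P$ is a nonzero chiral functional of the required order. ∎
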